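# Mapping While Lost: Order-Optimal Environment Learning on Textured Grids at Every Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

A world model that learns its surroundings from context must work out where each observation was made. The environment learning bound of Wang et al. (2026) sets this problem aside by assuming ideal state estimation. We remove that assumption for navigation on a wall-free grid with $N$ cells, in any dimension $d\ge2$. The agent chooses its actions and knows the laws of its motion and sensor noise, but never sees its position. Both kinds of noise may be arbitrarily strong, provided neither destroys all information, and each cell's texture must retain some randomness given the other cells. We obtain three results: (1) a polynomial-time agent learns all but an $\varepsilon$ fraction of the map, up to translation, from $O(N\log(1/\varepsilon))$ steps, and the entire map from $O(N\log N)$ steps; (2) for small $\varepsilon$ and sensors of full support, these orders are optimal even for an agent that is told its position; and (3) recognizing one of polynomially many independently generated maps takes only $N^{\eta}$ steps, for any $\eta>0$. Hiding the state therefore costs only a constant factor in context length. The constant depends on the noise and is very large.

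## 1 Introduction

An animal or robot entering a new place faces a circular problem. It needs its position in order to add an observation to its map, and it needs a map in order to correct its position. If its steps are unreliable and different places look alike, a longer experience might produce only a larger confusion.

Wang et al. (2026) study how world models adapt from context. They distinguish *environment recognition* (ER), which selects a stored environment, from *environment learning* (EL), which builds a model from the context itself. Their bound says that EL needs a context that grows with the number of states. It assumes ideal state estimation and uniformly sampled state–action pairs. Their navigation experiments satisfy neither assumption, yet suggest that long contexts produce an implicit global map. This raises the question of how much more context EL needs when the agent must find its own position.

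A direct approach undoes the noise statistically along paths of length $\log N$, which is long enough to tell all places apart. It needs $N^{C}$ steps, with an exponent that grows with the noise. We show that on randomly textured grids the noise need not affect the exponent, or even the logarithmic factor. For every fixed noise level, an agent that controls its actions comes within a constant factor of the context length needed when positions are revealed.

## 2 Related Work

### 2.1 Map Learning and World Models

Rivest and Schapire (1993) learn deterministic environments without resets, and Dean et al. (1995) allow noisy observations with deterministic motion. Basye, Dean and Vitter (1997) allow uncertain motion when recognizable landmarks are available. Optimality guarantees for simultaneous localization and mapping usually take the correspondence between observations and places as given (see Rosen et al., 2021). Learning hidden Markov models is in general as hard as learning noisy parities (Mossel and Roch, 2005). Golowich, Moitra and Rohatgi (2022) obtain quasi-polynomial time for POMDPs under an observability condition, which fails when many states share a texture.

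### 2.2 Scenery and Trace Reconstruction

The closest mathematical problem is scenery reconstruction, where a coloring is read along an unobserved random walk. Matzinger (2005) solves it for two colors on the line, and Matzinger and Rolles (2003) allow a small rate of reading errors. Löwe and Matzinger (2002) treat the plane with many colors, and Matzinger, Pachon and Popov (2017) treat higher dimensions with a branching walk. These models have no actions, so our results do not imply theirs. Conversely, a random walk cannot attain our bound in the plane, where merely visiting every cell takes order $N\log^2N$ steps (Dembo et al., 2004).

Several ideas below are borrowed. Growing a known region by recognizing returns to it comes from scenery reconstruction. Aligning at several scales before estimating the next symbol appears in trace reconstruction (Peres and Zhai, 2017; Holden, Pemantle and Peres, 2018). Extending a map through unique local patterns is shotgun assembly (Mossel and Ross, 2019). Our signed weights are a form of probabilistic error cancellation (Temme, Bravyi and Gambetta, 2017), and the hierarchy of corrections is in the spirit of Gács (1986).

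## 3 Methodologies

The states are the $N=n^d$ cells of the torus $\mathbb Z_n^d$, with $d\ge2$. An environment is a *map* $\xi$, which gives each cell $x$ a texture $\xi_x$ from a finite set $\Sigma$ with $|\Sigma|\ge2$. The actions are the $2d$ unit vectors $\pm e_i$.

- **Motion.** With probability $\beta>0$, the hidden position $S_t$ moves by the chosen action. Otherwise it moves to a uniformly random neighbor. Slips are not reported.
- **Sensor.** The agent receives $o_t\sim Z(\cdot\mid\xi_{S_t})$ from a finite alphabet. Different textures have different laws $Z(\cdot\mid c)$, which may be arbitrarily close.
- **Diversity.** The map is random and *$\kappa$-diverse* for some $\kappa>0$:
$$\Pr(\xi_x=c\mid \xi_y,\ y\ne x)\ge\kappa\qquad\text{for all }x,c.$$

Motion and sensor noise are independent across time. The agent knows $n,\beta,Z,\kappa$, but not the law of $\xi$. Diverse maps include uniform random textures, Gibbs fields with bounded local interactions, and any fixed scene in which each cell is independently redrawn at random with a small probability.

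### 3.1 Environment Recognition (ER)

In ER, the agent has stored a set $\mathcal E$ of maps that contains the true one. It must decide which it is in.

### 3.2 Environment Learning (EL)

In EL, nothing is stored. The agent acts for $T$ steps, with no resets, and outputs a map $\hat\xi$. Since it has no absolute coordinates, its error is
$$\operatorname{err}(\hat\xi)=\min_{v}\frac1N\,\#\{x:\hat\xi_x\ne\xi_{x+v}\}.$$
This bounds the total variation error of the learned observation model, averaged over states. When the error is zero, the learned world model is the true POMDP up to a relabeling of states.

### 3.3 Theoretical Analyses of ER and EL

**Theorem 1.** *Fix $d\ge2$ and $\beta,Z,\kappa$ as above, and let $n\to\infty$. There are constants $C,c>0$ such that the following hold for $1/(2N)\le\varepsilon\le1/2$.*

*(a) An agent running in time polynomial in $N$ takes at most $CN\log(1/\varepsilon)$ steps and, for every $\kappa$-diverse law, achieves $\operatorname{err}\le\varepsilon$ with probability at least $1-\varepsilon-o(1)$. In particular, $O(N\log N)$ steps recover the map exactly with probability $1-o(1)$.*

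*(b) Suppose that the textures are independent and uniform, that $Z$ has full support, and that $\varepsilon\le|\Sigma|^{-4}$. Then every agent taking at most $cN\log(1/\varepsilon)$ steps achieves $\operatorname{err}\le\varepsilon$ with probability $o(1)$, even if it is told its position at every step.*

**Corollary 2.** *With the same fixed parameters:*

*(a) Let $\mathcal E$ consist of $N^{O(1)}$ independent $\kappa$-diverse maps. For every fixed $\eta>0$, an agent solves ER in $N^\eta$ steps with probability $1-o(1)$.*

*(b) Let $\xi$ be $\kappa$-diverse on the infinite lattice $\mathbb Z^d$, and let $\delta>0$. There is an agent that, with probability at least $1-\delta$, knows at every large time $T$ the exact map of a cube of $\Omega(T/\log T)$ cells, up to one fixed translation. These cubes exhaust $\mathbb Z^d$.*

The proofs are in Appendix A. Three consequences are worth stating.

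(1) **State estimation costs a constant factor.** For uniform textures and a sensor of full support, the optimal context length for small $\varepsilon$ is $\Theta(N\log(1/\varepsilon))$ whether or not positions are revealed.

(2) **There is no critical noise level.** The upper bound holds with two textures, an almost useless sensor and almost random motion. It also holds in dimensions where an uncontrolled walk is transient.

(3) **ER and EL have different context scales.** Recognition needs less than any fixed power of $N$, whereas learning needs order $N$.

### 3.4 The Mapping Agent

The construction has four ingredients.

First, signed weights simulate exact moves and exact readings, at a variance exponential in the number of steps. An agent that can stay within distance $R$ of a cell can therefore read that cell in $R^{O(1)}$ steps.

Second, a diverse map occasionally contains patterns of radius $r$ by which the agent can hold its position. They have probability $e^{-O(r^d)}$. While held there, the agent reads a patch of about $(r\log r)^d$ cells. The information gained far exceeds the logarithm of the cost of finding such a place, and this yields a position sensor at every scale.

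Third, position sensors at all scales are combined on a schedule with bounded total overhead. The agent can then extend a known cube of side $s$ at a cost of $O(\log s)$ steps per cell.

Fourth, large known cubes serve as moving bases for smaller expeditions. The failure of an expedition damages only its own block, which replaces $\log N$ by $\log(1/\varepsilon)$.

## 4 Conclusions and Limitations

**Conclusions**: On diverse textured grids, an agent that chooses its actions can learn its environment in polynomial time from a context of optimal order, without being given its state.

**Limitations**: The grid has no walls, and the motion and sensor laws are known. The constants are far too large for practice, and their best dependence on the noise is open. The theorem constructs an agent and does not show that training a sequence model finds one.

## A Assumptions and Proofs for Theorem 1

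Constants depend only on $d,\beta,Z,\kappa$, and all size parameters exceed a sufficiently large constant. We write $|\cdot|$ for the sup norm and $B(x,r)$ for its ball. A quantity is *negligible in $m$* if it is $O(m^{-k})$ for every $k$, uniformly in $n$ and in the law of $\xi$. Positions are lifted to $\mathbb Z^d$, and the agent's coordinates differ from the true ones by a translation, called its *frame*.

Diversity is used in the following form.

**(D)** Given the textures of any set of cells, any $k$ further cells take prescribed values with probability between $\kappa^k$ and $(1-\kappa)^k$.

This remains true if we condition on the agent's history and on the textures of the cells whose observations it has used. We call the other cells *fresh*.

### A.1 Reading a Cell

An *estimate* $\hat S$ is a vector that increases by $\beta a$ after each action $a$. Between resets, $S-\hat S$ is a martingale with increments at most $2$. By Azuma's inequality, from any stopping time,
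$$\Pr\big(S-\hat S\text{ changes by more than }\lambda\text{ within }t\text{ steps}\big)\le 2d\,e^{-\lambda^2/8t}.\tag{1}$$
To *go to* $x$ means to act until $|\hat S-x|\le1$. This takes $O(1+|\hat S-x|)$ steps.

**Lemma 3 (scatter).** *There is a procedure of $O(R)$ steps that ends at any given cell within distance $R$ of its start with probability at least $R^{-2d}$.*

*Proof.* Draw $u$ uniformly from $B(0,R)$ and go to $\hat S+u$. Then take $R$ or $R+1$ uniformly random actions, according to a fair coin. With probability $(2R+1)^{-d}$, the vector $u$ is the required displacement. By (1), the agent is then within $O(\sqrt R)$ of the target with probability at least $1/2$. The remaining steps form a simple random walk, which ends at the target with probability $\Omega(R^{-d/2})$ by the local limit theorem. ∎

**Lemma 4 (probe).** *Let $F$ lie in a connected set of $O(\ell)$ cells containing $0$. There is a procedure of $O(\ell)$ steps producing numbers $Y_w$, for $w\in\Sigma^F$, with $|Y_w|\le e^{O(\ell)}$. If it starts at $z$, then*
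$$\mathbb E[Y_w\mid\xi,\text{past}]=\mathbf 1\{\xi_{z+F}=w\}.$$

*Proof.* Choose a function $f$ of the observation whose means $\bar f(c)$ under different textures are distinct. The indicator of a texture is a polynomial in $\bar f$ of degree less than $|\Sigma|$. Replacing the $k$-th power by the product of $f$ over $k$ separate readings gives a bounded unbiased estimator of that indicator.

Fix a tour with steps $u_1,u_2,\dots$, of length $O(\ell)$, that visits each cell of $F$ at least $|\Sigma|$ times. Let $G_w$ be the product of the estimators for $w$, computed as if the tour had been followed. The agent actually takes independent uniform actions $a_t$. Put
$$\omega_u(a)=\frac{2d\,\mathbf 1\{a=u\}-(1-\beta)}{\beta},\qquad Y_w=G_w\prod_t\omega_{u_t}(a_t).$$
For a uniform action, $\mathbb E[\omega_u(a)\mathbf 1\{\text{step}=v\}]=\mathbf 1\{u=v\}$. So the tour receives weight one in the expectation, and every other path receives weight zero. ∎

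Let $\ell=\ell(R)=O(\log R)$ be the least integer with $(1-\kappa)^{\ell/2}\le R^{-3d}$. For a cell $x$ and perpendicular unit vectors $u,u'$, consider the segments
$$I_i=\{x+iu'-ju:1\le j\le\ell\},\qquad 0\le i<\ell.$$
Call $x$ *$R$-regular* if, for every $(u,u')$, the word on some $I_i$ differs from the words on all $I_i+v$ with $0<|v|\le R^2$. We always have $R\le n^{1/5}$.

**Lemma 5.** *The probability that $x$ is not $R$-regular is negligible in $R$, even given the textures of any set outside $B(x,\ell)$.*

*Proof.* Fix $(u,u')$ and nonzero shifts $v_i$, and join each $y\in I_i$ to $y+v_i$. If all the words repeat, then $\xi$ is constant on each component of this graph. Each component has at least two cells. After one cell is revealed in each component that has no conditioned cell, at least $\ell^2/2$ further textures are forced. By (D) and a union bound, the probability is at most $4d^2(3R^2)^{d\ell}(1-\kappa)^{\ell^2/2}\le4d^2R^{-\ell}$. ∎

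**Lemma 6 (reading).** *Suppose the agent knows $\xi$ on a box with sides at least $2\ell(R)$, and $x$ lies in a layer adjacent to one of its faces. There is a procedure of at most $R^{C_1}$ rounds, each of $O(R)$ steps, that outputs a list of textures. The agent may do anything between rounds. For each fixed $\xi$, the following holds outside an event of probability negligible in $R$. If every round starts within distance $R$ of $x$, then the list contains $\xi_x$. If $x$ is also $R$-regular, the list contains nothing else.*

*Proof.* Choose $u,u'$ so that all the $I_i$ lie in the box. For each $i$, perform $M$ rounds, each consisting of a scatter followed by a probe with $F=(I_i\cup\{x\})-x$. Let $\pi_{i,c}$ be the fraction of these probes whose starting point sees the known word of $I_i$ together with texture $c$ at the origin.

Take $M$ to be a large power of $R$. By Azuma's inequality, the average of the corresponding $Y_w$ is within $R^{-2d}/8$ of $\pi_{i,c}$, except with negligible probability. List $c$ if this average exceeds $R^{-2d}/4$ for every $i$.

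If all rounds start within distance $R$ of $x$, then by Lemma 3 and Azuma's inequality, at least a fraction $R^{-2d}/2$ of the probes for each $i$ start at $x$, except with negligible probability. So $\xi_x$ is listed. Moreover, all probes start within $O(R)\le R^2$ of $x$. If the word on $I_i$ is unique in that range, then $\pi_{i,c}=0$ for every $c\ne\xi_x$. ∎

### A.2 A Position Sensor at Every Scale

**Lemma 7 (fingerprint).** *Let $\rho=\lceil r\log r\rceil$. There is a procedure of at most $r^{C}$ steps that outputs a pattern on $B(0,\rho)$. If it starts at $z$ and $B(z,r^C)$ is fresh, then the output equals $\xi_{B(z,\rho)}$ with conditional probability at least $e^{-O(r^d)}$.*

*Proof.* Take $z=0$ and start a new estimate at $0$. Fix two textures $c^+$ and $c^-$. For $1\le i\le d$, let $q_i=3i\rho e_1$. Call $B(q_i,r)$ a *beacon* if it has texture $c^+$ where the $i$-th coordinate is at least that of $q_i$, and $c^-$ elsewhere.

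The agent guesses the textures of $B(0,r)$ uniformly at random. By (D), with probability $e^{-O(r^d)}$ the guess is right and all $d$ cubes are beacons. Condition on this event. By Lemma 5, all cells of $B(0,\rho)$ are then $r$-regular, except with negligible probability.

The agent extends the known box to $B(0,\rho)$ layer by layer, using Lemma 6 with $R=r$. Before each round it does the following for $i=1,\dots,d$, and then goes to the cell being read.

1. It goes to $q_i$ and alternates the actions $\pm e_1$ for $r$ steps.
2. It decides between $c^+$ and $c^-$ from the average of $f$.
3. It adds $r^{3/4}$ to $\hat S_i$ in the first case and subtracts $r^{3/4}$ in the second.

The whole procedure takes $r^{O(1)}$ steps, and successive visits to $q_i$ are $O(\rho)$ steps apart. Except with negligible probability, the drift (1) between such visits is always at most $r^{2/3}$, and every decision based on readings from a single half of a beacon is correct.

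On this event, we claim that $E=S_i-\hat S_i$ satisfies $|E|\le2r^{3/4}$ at every arrival at $q_i$. While the claim holds, all coordinate errors stay below $4r^{3/4}$, so the readings are taken inside the beacon. If $|E|\ge2r^{2/3}$, the decision gives the sign of $E$, and the next value is at most $r^{3/4}+r^{2/3}$ in absolute value. Otherwise the next value is at most $r^{3/4}+3r^{2/3}$. This proves the claim by induction.

Every round therefore starts within distance $r$ of its cell, and Lemma 6 gives the correct pattern. ∎

A *fix at scale $m$*, for $m\le n^{1/5}$, is the following procedure. Put $r=\lfloor(\log m/\log\log m)^{1/d}\rfloor$. Repeat $\lfloor\sqrt m\rfloor$ times: take a fingerprint, then take action $e_1$ for $\lfloor m^{1/4}\rfloor$ steps while ignoring the observations. This uses at most $m$ steps.

**Lemma 8 (fix).** *Fix $K$. Except with probability negligible in $m$, a fix started at a given cell $z$ has two properties:*

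1. *Some output equals $\xi_{B(y,\rho)}$ for some $y\in B(z,m)$.*
2. *No output equals $\xi_{B(y,\rho)}$ for any $y$ whose torus distance from $z$ lies in $(2m,m^K]$.*

*Proof.* By (1), except with negligible probability each move carries the agent at least $\beta m^{1/4}/2\gg r^C$ along $e_1$. Each fingerprint then starts on fresh ground and is correct with conditional probability $e^{-O(r^d)}=m^{-o(1)}$. This gives the first property.

The outputs depend on $\xi$ only through $B(z,m)$. By (D), an output matches a given patch outside this ball with probability at most $(1-\kappa)^{\rho^d}$. Since $d\ge2$, we have $\rho^d/\log m\to\infty$, so this is negligible. A union bound gives the second property. ∎

Take $K=15d$ unless stated otherwise. Let $\nu(m)$ be the square root of the bound in Lemma 8. Call $z$ *$m$-clear* if, given $\xi$, both properties hold with probability at least $1-\nu(m)$. By Markov's inequality, $z$ fails to be $m$-clear with probability at most $\nu(m)$.

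To fix *against* a known box $V$ with sides at most $m^K$, the agent resets its estimate to the center of any patch in $V$ that matches an output. If there is none, it uses the center of $V$. When $B(z,2m)\subset V$ and both properties hold, the resulting error is at most $3m$.

### A.3 Extending a Known Box

Let $m_0$ be a large constant. For $m\ge m_0$, call $x$ *$m$-hard* if it is not $m$-regular or if some cell of $B(x,m^4)$ is not $m$-clear. This event depends only on $B(x,3m^K)$. Its probability is negligible in $m$, even given all textures outside that ball.

An *$s$-box* is a box whose sides are $s$ or $s+1$. For such a box, let $h(x)$ be the largest $m\le s^{1/5}$ for which $x$ is $m$-hard, or $1$ if there is none. Put $C_2=3C_1+3$. Call the box *easy* if $h<s^{1/13}$ on the box and its adjacent layers, and if each adjacent layer $L$ satisfies
$$\sum_{x\in L}h(x)^{C_2}\le C_3|L|.\tag{2}$$

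**Lemma 9.** *For a suitable $C_3$, the probability that a given $s$-box is not easy is negligible in $s$.*

*Proof.* Fix a small $c\in(0,1/13)$. By a union bound, except with negligible probability no relevant cell is $m$-hard with $m>s^c$.

For $m\le s^c$, split $L$ into $m^{O(1)}$ classes, within each of which the balls $B(x,3m^K)$ are disjoint. In each class, the indicators of hardness are dominated by independent Bernoulli variables whose mean is negligible in $m$. Apply Hoeffding's inequality with deviation $|L|^{2/3}$ to each class. For $c$ small, the number of $m$-hard cells in $L$ is $O(m^{-C_2-2}|L|)$, except with probability negligible in $s$. Summing over $m$ gives (2). ∎

The agent *holds* an $s$-box if it knows $\xi$ there and is within distance $s/4$ of its center.

**Proposition 10 (layer step).** *There is a procedure of $O(s^{d-1}\log s)$ steps, running in time polynomial in $s$, with the following property. For each fixed $\xi$, if the agent holds an easy $s$-box $Q$, then with probability at least $1-s^{-30d}$ it learns any chosen adjacent layer $L$, stays within distance $s$ of $Q$, and ends within $s/10$ of the center.*

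*Proof.* **Scales and sites.** Put $m_{j+1}=\lceil m_j^{5/4}\rceil$, and let $J$ be the last index with $m_J\le s^{1/10}$. Then $m_J\ge s^{1/13}$. For $x\in Q\cup L$, let the *site* $q_i(x)$ be the nearest cell $q$ with $B(q,2m_i^2)\subset Q$. A level-$i$ fix at $q$ is a fix at scale $m_i$ against this ball.

Since the ball is known, the agent can simulate the fix from every start in $B(q,m_i^2)$ without moving. Put $\theta_i=m_i^{-2C_1-2}$. The agent runs $\lceil s/\theta_i\rceil$ simulations from each start. It *approves* the site if, from every start, the error exceeds $3m_i$ with frequency at most $\theta_i/2$. By Chernoff's bound, except with probability negligible in $s$:

- every approved site has failure probability at most $\theta_i$ from each start;
- every site whose starts are all $m_i$-clear is approved.

Assume both. The agent begins with a fix at scale $m_J$ against $Q$, which gives an estimate $\hat S_J$.

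**Sweeps.** There are stages $j=0,\dots,J$. A cell $x\in L$ is *active* in stage $j$ if it is unresolved and, for every $i\ge j$, all sites $q_i(x')$ with $|x'-x|\le m_i^3$ are approved.

A stage-$j$ *sweep* uses a sequence of waypoints $x_0,x_1,\dots$ in $Q\cup L$, with consecutive ones equal or adjacent. The sequence starts at the cell nearest $\hat S_J$, passes through all of $L$, and ends at the center of $Q$. At each active cell, the agent performs the rounds of Lemma 6 with $R=m_j^2$. For each round, that waypoint is repeated $R$ times.

The agent maintains estimates $\hat S_j,\dots,\hat S_J$. Let $p_i$ be the power of two in $[m_i^{5/2},2m_i^{5/2})$. At index $k$ it proceeds as follows.

1. For $i=J,\dots,j$ in this order, if $p_i$ divides $k$, it goes to $q_i(x_k)$ using $\hat S_{i+1}$, or $\hat S_J$ when $i=J$. It then resets $\hat S_i$ by a level-$i$ fix.
2. It goes to $x_k$ using $\hat S_j$, and performs a round if one is due.

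At the end of the sweep it goes to the center using $\hat S_J$.

A fix always returns a point of its ball. So whether or not fixes succeed, $|\hat S_i-\hat S_{i+1}|=O(m_i^2)$ after each level-$i$ fix. An index whose highest fix has level $i$ therefore costs $O(m_i^2)$ steps. Since $\sum_i m_i^2/p_i<\infty$, a sweep takes $O(1)$ steps per index on average, and successive level-$i$ fixes are $O(p_i)$ steps apart.

**Accuracy.** Say that level $i$ is *locked* after a fix for as long as $|\hat S_i-S|\le m_i^{3/2}$. If the fix has error at most $3m_i$, then by (1) the lock lasts until the next level-$i$ fix, except with probability $O(e^{-c\sqrt{m_i}})$. If level $i+1$ is locked, the level-$i$ fix starts within $m_{i+1}^{3/2}+1\le m_i^2$ of its site. The same holds at level $J$ while level $J$ is locked.

Since $Q$ is easy, all starts at level $J$ are $m_J$-clear. So level $J$ stays locked throughout, except with probability negligible in $s$. We count the failures below only while it is locked.

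Consider one round for an active cell $x$. For each $i\ge j$, the latest level-$i$ fix was made at most $p_i\le m_i^3$ indices earlier, so its site is approved. Summing over the highest level whose lock fails, the round starts farther than $R$ from $x$ with probability at most $\sum_{i\ge j}2\theta_i\le4\theta_j$. There are at most $m_j^{2C_1}$ rounds for $x$. By Lemma 6, with probability at least $1-1/m_j$ given the earlier sweeps, the list contains $\xi_x$, and equals $\{\xi_x\}$ if $x$ is $m_j^2$-regular.

Stage $j$ consists of $k_j=\lceil C_4\log s/\log m_j\rceil$ sweeps. A cell is *resolved* if exactly one texture appears in more than half of its lists. The probability that at least half of its sweeps fail is at most
$$2^{k_j}m_j^{-k_j/2}\le s^{-C_4/4}.$$
Take $C_4$ large. Then, with total probability at least $1-s^{-30d}$, no cell is resolved incorrectly, and each $x$ is resolved no later than the first stage with $m_j>h(x)$. That stage exists because $Q$ is easy.

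**Cost.** On this event, a cell active in stage $j$ has $m_j=O(h(x)^{5/4})$. It contributes at most $m_j^{2C_1+2}=O(h(x)^{C_2})$ indices. By (2), every sweep takes $O(s^{d-1})$ steps. Since $\log m_j$ grows geometrically, $\sum_jk_j=O(\log s)$. The agent stops if the resulting bound is exceeded, so the bound always holds. The claims about its location follow from the lock at level $J$. ∎

Repeated layer steps *grow* a held box. Adding a layer and discarding the opposite one *slides* it.

### A.4 Obtaining the First Box

**Lemma 11.** *Let $s\le\log n$. There is a procedure of $s^{O(1)}$ steps after which, with probability tending to one as $s\to\infty$, the agent holds a cube of side at least $\sqrt s/2$ in some frame.*

*Proof.* A *trial* guesses uniformly the textures of a cube of large constant side $s_0$ around the agent. It then grows this cube to a claimed map $W$ of side $s$, whose center we call $0$. Let $I=\{0,e_1,\dots,(\ell(s)-1)e_1\}$.

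On fresh ground, the following hold together with probability at least $p_0=|\Sigma|^{-s_0^d}/2$: the agent holds the cube, the cube is easy, and the words $W_{y+I}$ are distinct. Indeed, conditioning on a correct uniform guess does not change the law of $\xi$, and the failure probabilities in Lemma 9 and Proposition 10 are summable. Two given words coincide with probability at most $s^{-3d}$, by the argument of Lemma 5.

The agent now audits the trial. It rejects if the words are not distinct. Otherwise let $R=\lfloor\sqrt s\rfloor$ and $F=I\cup\bigcup_i(I+e_i)$. In each round of the audit, the agent twice performs a fix at scale $\lfloor s^{1/5}\rfloor$ against $W$ and goes to $0$. Call its position $z$ at that moment the *checkpoint*. It then chooses one of two tests by a fair coin:

- Probe $I$, and set $Y=1-\sum_{|y|\le s^{1/3}}Y_{W_{y+I}}$.
- Scatter with range $R$, probe $F$, and set $Y=1-\sum_yY_{W_{y+F}}$, summing over all $y$ for which the pattern is defined.

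We have $|Y|\le s^{O(1)}$. The conditional mean of $Y$ is the probability of probing an unlisted pattern, so it is nonnegative.

Call the checkpoint *valid* if $\xi_{z+I}=W_{y+I}$ for some $|y|\le s^{1/3}$, and $\xi_{z'+F}$ is listed for every $z'\in B(z,R)$. In that case each such $z'$ has a unique matching position $y(z')$. The shape of $F$ and the distinctness of words give $y(z'+e_i)=y(z')+e_i$. Hence $\xi_{z+u}=W_{y+u}$ for $|u|\le R$, and the agent holds $B(0,\lfloor R/2\rfloor)$ in the frame that places $z$ at $y$. At an invalid checkpoint, Lemma 3 shows that $Y$ has conditional mean at least $R^{-2d}/2$.

Let $M$ be a large power of $s$, and draw $k$ uniformly from $\{1,\dots,M\}$. The agent rejects as soon as the running sum of the $Y$'s exceeds $M^{2/3}$. It accepts and stops if it reaches the $k$-th checkpoint.

Consider the audit continued until rejection or round $M$. By optional stopping, its expected number of invalid checkpoints is at most $2R^{2d}(M^{2/3}+s^{O(1)})$. So for every $\xi$ and $W$, the probability of accepting at an invalid checkpoint is at most $1/s$.

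After a successful trial, except with negligible probability, all checkpoints lie within $s^{1/3}$ of $0$ and all probed patterns are listed. The $Y$'s are then martingale differences, and by Azuma's inequality the audit accepts with probability $1-o(1)$.

Run up to $\lfloor\sqrt s\rfloor$ trials. Between trials, move to fresh ground by taking action $e_1$ a sufficiently large power of $s$ times, ignoring observations. The total failure probability is at most $(1-p_0/2)^{\lfloor\sqrt s\rfloor}+s^{-1/2}+o(1)$. ∎

### A.5 Proof of the First Part of Theorem 1

**Exact recovery.** Apply Lemma 11 with $s=\lfloor\log n\rfloor$, and grow the resulting cube to side $n$. Every $s'$-box used lies within distance $s'^{\,O(1)}$ of the starting point. By Lemma 9, with probability $1-o(1)$ all boxes in that range with $s'\ge\sqrt s/2$ are easy. By Proposition 10, all layer steps then succeed with probability $1-o(1)$. The number of steps is
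$$(\log n)^{O(1)}+\sum_{s'\le n}O(s'^{\,d-1}\log s')=O(N\log N).$$

**Approximate recovery.** Let $\sigma_*$ be the larger of $2/\varepsilon^2$ and a large constant. If $\sigma_*>\lfloor n^{1/10}\rfloor$, then $\log(1/\varepsilon)=\Omega(\log N)$ and exact recovery suffices. Otherwise define scales downward by
$$\sigma_{\rm top}=\lfloor n^{1/10}\rfloor,\qquad\sigma_{k-1}=\lceil\sigma_k^{1/(7d)}\rceil.$$
Let $\sigma_0$ be the last one that is at least $\sigma_*$, so that $\log\sigma_0=O(\log(1/\varepsilon))$. Level-$k$ *blocks* have side $b_k=\sigma_k^{10}$, except that the top block has side $n$. Each block is covered by a grid of blocks of the next lower level, which may overhang it.

A *level-$k$ job* starts with the agent holding a cube of side $\sigma_k$, its *base*, in a corner of its block. A level-$0$ job grows the base to fill the block. For $k\ge1$, write $\sigma=\sigma_{k-1}$. The job slides its base along a snake path through a grid of spacing $\sigma^{8d}$. It treats each sub-block once, at a time when the base is within $O(\sigma^{8d})$ of it, as follows.

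1. It performs a fix at scale $\lceil\sqrt\sigma\rceil$ against the base. The agent now holds the cube of side $\sigma$ centered at the new estimate. It keeps this estimate, updating it only by its actions.
2. It slides the small cube to the sub-block and runs a level-$(k-1)$ job there. This expedition is aborted if the kept estimate gets farther than $\sigma^{9d}$ from the base.
3. It goes to the center of the base, using the kept estimate.

The top base is obtained in $o(N)$ steps, with probability $1-o(1)$, as in exact recovery.

*Cost.* Let $t_k$ bound the length of a level-$k$ job. Sliding the base takes $O(b_k^d\sigma^{-8d(d-1)})$ layer steps, each of length $O(\sigma^{7d(d-1)}\log\sigma)$. This totals $O(b_k^d/\sigma)$. For each sub-block, which has volume $\sigma^{10d}$, the fix, the slide and the return take $O(\sigma^{9d})$ steps. Hence
$$\frac{t_k}{b_k^d}\le\big(1+O(1/\sigma_{k-1})\big)\frac{t_{k-1}}{b_{k-1}^d}+O(1/\sigma_{k-1}),\qquad \frac{t_0}{b_0^d}=O(\log\sigma_0).$$
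Since $\sum_k1/\sigma_k\le2/\sigma_0$, we obtain $t_k=O(b_k^d\log\sigma_0)\le\sigma_k^{11d}$. In particular, the top job takes $O(N\log(1/\varepsilon))$ steps.

*Errors.* An expedition and its return last $O(\sigma^{11d})$ steps, whatever happens during them. By (1), the kept estimate drifts by at most $\sigma^{6d}\ll\sigma_k$, except with negligible probability. The agent therefore regains its base even after a failed expedition.

Define the *own operations* of a job to be its layer steps, including those that bring its base to the block, its fixes in step 1, and the drift bounds for its kept estimates. If all own operations of a level-$(k-1)$ job succeed, the agent stays within $O(\sigma^{8d})$ of the parent's base, because the job's own expeditions last at most $\sigma^2$ steps each. It is then not aborted, provided the parent's drift bound holds. So a cell is learned correctly whenever the own operations succeed for every job in its chain of blocks.

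Call a cell *$k$-good* if, within distance $\sigma_k^{9d}$ of it, all $s$-boxes with $\sigma_k\le s<b_k$ are easy and, when $k\ge1$, all cells are $\lceil\sqrt{\sigma_{k-1}}\rceil$-clear. This property does not depend on the frame, and it fails with probability negligible in $\sigma_k$.

A correctly started job whose block contains a $k$-good cell has $O(\sigma_k^{11d})$ own operations. Each is the first to fail with probability at most $\sigma_k^{-30d}$. On the event that the top base is obtained, the expected fraction of wrong cells is therefore at most
$$\sum_k\frac1{\sigma_k}\le\frac2{\sigma_0}\le\varepsilon^2.$$
Markov's inequality gives $\operatorname{err}\le\varepsilon$ with probability at least $1-\varepsilon-o(1)$. All simulations and pattern comparisons take time polynomial in $N$. ∎

### A.6 Proof of the Second Part of Theorem 1

Let $\lambda=\max_{o,c,c'}\log\big(Z(o\mid c)/Z(o\mid c')\big)$, and suppose $T\le N\log(1/\varepsilon)/(8\lambda)$. Given all actions, observations and positions, the textures are independent. At least $N/2$ cells were observed at most $2T/N$ times. At each of them, every texture has posterior probability at least
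$$e^{-2\lambda T/N}/|\Sigma|\ \ge\ \varepsilon^{1/4}/|\Sigma|\ \ge\ \sqrt\varepsilon.$$

For each translation, the number of errors therefore dominates a binomial variable with mean at least $N\sqrt\varepsilon/2\ge2\varepsilon N$. By Chernoff's bound and a union bound over translations,
$$\Pr(\operatorname{err}\le\varepsilon)\le Ne^{-N\sqrt\varepsilon/16}=o(1),$$
since $\varepsilon\ge1/(2N)$. ∎

### A.7 Proof of Corollary 2

(a) We may assume $\eta\le1/(5d)$. Perform one fix at scale $m=\lfloor N^\eta\rfloor$, and select a stored map that contains one of the outputs. By Lemma 8, the true map does so with probability $1-o(1)$. The outputs are independent of the other maps. By (D), any of those contains an output with total probability at most $|\mathcal E|N\sqrt m\,(1-\kappa)^{\rho^d}=o(1)$.

(b) Sections A.1–A.4 are local and apply on $\mathbb Z^d$ with no upper limits on the scales. Use Lemma 11 with $s$ large in terms of $\delta$, and grow the cube forever, alternating between opposite faces. As in Section A.5, the failure probabilities sum to at most $\delta$, and side $s'$ is reached within $O(s'^{\,d}\log s')+s^{O(1)}$ steps. ∎
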